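# The Strong Law for the Lead Process of an Ornstein–Uhlenbeck Process, by Variation of Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x$ solve $dx=-Bx\,dt+\Sigma\,dw$, where every eigenvalue of $B$ has positive real part, and let $A(t)$ be the matrix of oriented areas swept out by $x$ up to time $t$. Kaushik proved that if $x$ is stationary and ergodic, then $A(t)/t$ converges almost surely to $Q=(BS-SB^{\mathsf T})/2$, where $S$ is the stationary covariance matrix.

We give a short proof that uses neither ergodic theory nor a bound on the growth of the paths of $x$. One linear ordinary differential equation bounds $A(t)-tQ$, path by path, in terms of the running maximum of a martingale. One application of Doob's inequality then finishes the argument. The proof covers every $\Sigma$ and every initial vector independent of $w$, and it gives $A(t)=tQ+O(\sqrt t\log t)$ almost surely.

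We also rederive Kaushik's network recovery theorem for a directed ring of at least three sensors, with equal couplings and with independent, identical noise in all sensors.

## 1. Introduction

All matrices below are real, and $N$ and $M$ are fixed positive integers. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

### 1.1 Cyclicity Analysis

When one signal repeats the movements of another after a delay, the plane curve that they trace together tends to turn in a definite direction. Cyclicity Analysis, due to Baryshnikov and Schlafly [2], measures this tendency by oriented area. For an $N$-dimensional signal $x$, the areas of all pairs of components form the skew-symmetric matrix

$$
A(t)=\frac12\int_0^t \Big(x(s)\,dx^{\mathsf T}(s)-dx(s)\,x^{\mathsf T}(s)\Big). \tag{1.1}
$$

A positive entry $A_{m,n}(t)$ is taken as evidence that $x_m$ leads $x_n$. The phases of a leading eigenvector, meaning one whose eigenvalue has largest modulus, are used to arrange the components in a cycle.

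### 1.2 Ornstein–Uhlenbeck Process

Let $B$ be an $N\times N$ matrix whose eigenvalues have positive real parts, and let $\Sigma$ be any $N\times M$ matrix. Let $w$ be a standard $M$-dimensional Wiener process, and let $x(0)$ be a random vector independent of $w$. The *Ornstein–Uhlenbeck (OU) process* is the continuous solution of

$$
dx(t)=-Bx(t)\,dt+\Sigma\,dw(t). \tag{1.2}
$$

Its *diffusion matrix* is $D=\Sigma\Sigma^{\mathsf T}/2$. Its *stationary covariance matrix* $S$ and its *lead matrix* $Q$ are defined by

$$
BS+SB^{\mathsf T}=2D,\qquad Q=\frac{BS-SB^{\mathsf T}}{2}. \tag{1.3}
$$

Its *lead process* is (1.1), read as an Itô integral.

### 1.3 Problem Statement

The main limit theorem of Kaushik's thesis [1, Theorem 3.7] states that, for a stationary ergodic OU process,

$$
\lim_{t\to\infty}\frac{A(t)}t=Q\qquad\text{almost surely.} \tag{1.4}
$$

This is what allows $Q$ to be measured from a single trajectory. Our aim is to prove (1.4) with as little machinery as possible. Section 3 does so for every process described in Section 1.2. Section 4, which is not needed for that proof, treats the ring network that is recovered from $Q$ in [1, Theorems 4.14–4.16].

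### 1.4 Literature Review

**The lead matrix.** Up to convention, $Q$ is the irreversible circulation of Tomita and Tomita [3]. Ghanta, Neu and Teitsworth [4] computed the mean rate at which a linear diffusion sweeps out area. For nondegenerate noise, convergence in probability in (1.4) is deduced from ergodicity in [5, Section III], for planar processes, and in [6, Lemma 6].

**The strong law.** Substituting (1.2) into (1.1) produces a martingale and the time integral of $xx^{\mathsf T}$. Both customary arguments first need the martingale to be $o(t)$. Each then needs a *second* almost sure statement to handle the time integral.

1. The ergodic argument establishes ergodicity and applies Birkhoff's theorem. This is the route of [1], where ergodicity comes from a Foster–Lyapunov criterion when $D$ is invertible. The martingale is treated there by a discrete-time convergence theorem, Kronecker's lemma and an interpolation between integer times. Basak and Lee [7, Theorem 4.1] likewise handle the time integral by quoting a strong law for the diffusion.

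2. The Itô–Lyapunov argument applies Itô's formula to $xx^{\mathsf T}$ and solves an algebraic Lyapunov equation for the time integral. This is a standard device in the identification of linear systems (see [8] for that setting), and it is the closest precursor of our proof. It leaves a boundary term $x(t)x^{\mathsf T}(t)$, so one must also prove that $\|x(t)\|^2=o(t)$ almost surely. This can be done by bounding moments of suprema over unit intervals, as in [7, Remark 4.1].

Our proof removes the second almost sure statement. The boundary term is the derivative of the very integral that we want to estimate. If it is kept on the left-hand side, Itô's formula becomes a stable linear differential equation for that integral, which can be solved explicitly.

The corresponding equation for the covariance of $x(t)$ is classical, as is the accompanying split into symmetric and skew-symmetric parts; see [3] and [6, Section 3.1]. Our contribution is to apply these ideas to the time integral along a single path. We have not seen (1.4) proved in this way. The extra generality could also be reached by classical methods, and we do not claim that our error rate is sharp.

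## 2. Preliminaries

This section lists the standard facts on which the proof depends.

### 2.1 Linear Algebra

Put $G(t)=\exp(-tB)$. By the assumption on the eigenvalues of $B$, the function $G$ decays exponentially as $t\to\infty$. Hence

$$
\gamma=\int_0^\infty\|G(t)\|^2\,dt<\infty .
$$

For any matrix $Z$, the derivative of $GZG^{\mathsf T}$ is $-G(BZ+ZB^{\mathsf T})G^{\mathsf T}$. Integrating over $[0,\infty)$ shows that the linear map $Z\mapsto BZ+ZB^{\mathsf T}$ is injective, and therefore bijective. Thus (1.3) determines $S$ uniquely. Since $S^{\mathsf T}$ solves the same equation, $S$ is symmetric.

### 2.2 Stochastic Processes

We use the augmented filtration generated by $x(0)$ and $w$. Besides the first Borel–Cantelli lemma, we need three textbook results [9, Chapters 1 and 3].

- **Itô's product rule.** Continuous semimartingales satisfy $d(UV)=U\,dV+V\,dU+d\langle U,V\rangle$. For the OU process this gives
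$$
d(xx^{\mathsf T})=x\,dx^{\mathsf T}+dx\,x^{\mathsf T}+2D\,dt. \tag{2.1}
$$

- **Itô's isometry.** Let $f$ be a continuous adapted matrix process with $M$ columns, such that $\mathbb E\int_0^t\|f\|^2ds<\infty$ for all $t$. Then $\int_0^t f\,dw$ is a continuous martingale, and $\mathbb E\|\int_0^t f\,dw\|^2=\mathbb E\int_0^t\|f\|^2ds$.

- **Doob's inequality.** A continuous square-integrable martingale $R$ with values in a Euclidean space satisfies $\mathbb P(\sup_{s\le t}\|R(s)\|\ge a)\le a^{-2}\,\mathbb E\|R(t)\|^2$ for all $a>0$.

## 3. The Ornstein–Uhlenbeck Process

### 3.1 Statistical Properties

The only probabilistic estimate that we need is a routine bound for

$$
R(t)=\int_0^t x(s)\,\big(\Sigma\,dw(s)\big)^{\mathsf T},\qquad R_*(t)=\sup_{s\le t}\|R(s)\|.
$$

**Theorem 3.1 (Noise Integral Growth Bound).** *For the OU process of Section 1.2, almost surely $R_*(t)=O(\sqrt t\log t)$ as $t\to\infty$.*

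*Proof.* First, suppose that $x(0)$ is bounded. The product rule applied to $G(-t)x(t)$ gives

$$
x(t)=G(t)x(0)+\int_0^tG(t-s)\Sigma\,dw(s).
$$

The first term is bounded, and by the isometry the second has second moment at most $\gamma\|\Sigma\|^2$. So $\mathbb E\|x(t)\|^2$ is bounded in $t$. By the isometry again, $R$ is a martingale with

$$
\mathbb E\|R(t)\|^2=\|\Sigma\|^2\int_0^t\mathbb E\|x(s)\|^2\,ds\le ct
$$

for some constant $c$. Doob's inequality yields

$$
\mathbb P\big(R_*(2^k)\ge k\,2^{k/2}\big)\le c/k^2\qquad(k\ge1).
$$

By Borel–Cantelli, almost surely $R_*(2^k)<k\,2^{k/2}$ for all large $k$. As $R_*$ is nondecreasing, $R_*(t)\le\sqrt{2t}\,(1+\log_2t)$ for all large $t$.

Next, let $x(0)$ be arbitrary. Replacing it by $x(0)\mathbf 1_{\{\|x(0)\|\le n\}}$ changes neither $x$ nor $R$ on the event $\{\|x(0)\|\le n\}$. These events exhaust the probability space. ∎

### 3.2 The Lead Process

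We now prove the main theorem.

**Theorem 3.2 (Strong Law for the Lead Process).** *Suppose that the eigenvalues of $B$ have positive real parts, that $\Sigma$ is arbitrary, and that $x(0)$ is independent of $w$. Then, almost surely,*

$$
A(t)=tQ+O(\sqrt t\log t)\qquad(t\to\infty).
$$

*In particular, $A(t)/t\to(BS-SB^{\mathsf T})/2$ almost surely.*

*Proof.* Define

$$
Y(t)=\int_0^t\big(x(s)x^{\mathsf T}(s)-S\big)\,ds,\qquad
J(t)=\int_0^t x(s)\,dx^{\mathsf T}(s)+tSB^{\mathsf T}.
$$

Each path of $Y$ is symmetric and continuously differentiable, with $Y(0)=0$. Substituting (1.2) into $J$ gives

$$
J=R-YB^{\mathsf T}. \tag{3.1}
$$

We compute the skew-symmetric and symmetric parts of $J$. By the definitions of $A$ and $Q$,

$$
J(t)-J^{\mathsf T}(t)=2\big(A(t)-tQ\big). \tag{3.2}
$$

By the product rule (2.1) and the equation $BS+SB^{\mathsf T}=2D$,

$$
J(t)+J^{\mathsf T}(t)=x(t)x^{\mathsf T}(t)-x(0)x^{\mathsf T}(0)=Y'(t)-Y'(0). \tag{3.3}
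$$

Outside one null set these identities hold for all $t$, since both sides are continuous. Inserting (3.1) into (3.3), we find that $Y$ solves the ordinary differential equation

$$
Y'+BY+YB^{\mathsf T}=Y'(0)+R+R^{\mathsf T}.
$$

The derivative of $s\mapsto G(t-s)Y(s)G^{\mathsf T}(t-s)$ is therefore the integrand below, and integrating over $[0,t]$ gives

$$
Y(t)=\int_0^tG(t-s)\big(Y'(0)+R(s)+R^{\mathsf T}(s)\big)G^{\mathsf T}(t-s)\,ds .
$$

Hence $\|Y(t)\|\le\gamma\big(\|Y'(0)\|+2R_*(t)\big)$. Finally, by (3.2) and (3.1),

$$
\|A(t)-tQ\|\le\|J(t)\|\le R_*(t)+\gamma\|B\|\big(\|Y'(0)\|+2R_*(t)\big). \tag{3.4}
$$

The right-hand side is $O(\sqrt t\log t)$ almost surely, by Theorem 3.1. ∎

The rank of $D$ played no role. In particular, the theorem covers the models of [1] in which only some sensors receive noise. In those models $D$ is singular, so the ergodicity criterion proved in [1] does not apply.

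## 4. Cyclicity Analysis of the Cyclic Ornstein–Uhlenbeck Process

We turn to the network model. Let $N\ge3$, let $r$ be coprime to $N$, and let $\beta,\epsilon>0$. With indices taken modulo $N$, we assume in this section that

$$
(By)_n=(\epsilon+\beta)\,y_n-\beta\,y_{n+r},\qquad D=I. \tag{4.1}
$$

In the notation of [1], $r=p-1$ and $\beta=-b_p$. Sensor $n$ listens to sensor $n+r$, so a signal starting at sensor $N$ visits all the sensors in the order

$$
N,\quad N-r,\quad N-2r,\quad\dots,\quad N-(N-1)r. \tag{4.2}
$$

### 4.1 Lead Matrix Explicit Representation

For $k$ modulo $N$, put $\theta_k=2\pi k/N$. Let $u_k\in\mathbb C^N$ be the vector whose component at sensor $N-jr$ is $e^{ij\theta_k}/\sqrt N$. These vectors are the Fourier basis with its coordinates permuted, so they form an orthonormal basis.

**Theorem 4.1 (Ring Network Lead Matrix Spectrum).** *Under (4.1), the eigenvalues of $B$ have positive real parts, and*

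$$
Qu_k=i\rho_k\,u_k,\qquad \rho_k=\frac{\beta\sin\theta_k}{\epsilon+\beta(1-\cos\theta_k)}.
$$

*Proof.* Substitution gives $Bu_k=\mu_ku_k$ and $B^{\mathsf T}u_k=\overline{\mu_k}\,u_k$, where $\mu_k=\epsilon+\beta-\beta e^{-i\theta_k}$. Thus $\operatorname{Re}\mu_k\ge\epsilon$, the matrices $B$ and $B^{\mathsf T}$ commute, and $B+B^{\mathsf T}$ is invertible. It follows that $S=2(B+B^{\mathsf T})^{-1}$ solves (1.3). Therefore $Q=(B-B^{\mathsf T})(B+B^{\mathsf T})^{-1}$, which multiplies $u_k$ by $i\operatorname{Im}\mu_k/\operatorname{Re}\mu_k=i\rho_k$. ∎

### 4.2 Structure of the Leading Eigenvector

Kaushik identifies the leading eigenvector in the limit $\epsilon\to0$. A direct comparison of eigenvalues gives the exact range of $\epsilon$ in which that eigenvector and its conjugate dominate.

**Theorem 4.2 (Ring Network Recovery).** *Under (4.1), we have $|\rho_k|<\rho_1$ for all $k\not\equiv\pm1 \pmod N$ if and only if*

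$$
\epsilon\cos\frac{3\pi}N<2\beta\sin\frac\pi N\,\sin\frac{2\pi}N. \tag{4.3}
$$

*This holds for all sufficiently small $\epsilon$. When it holds, the leading eigenvector of $Q$ is $u_1$, up to scaling and complex conjugation, and the phases of $u_1$ occur in the cyclic order (4.2).*

*Proof.* We have $\rho_{-k}=-\rho_k$ and $\rho_0=0$, and also $\rho_{N/2}=0$ when $N$ is even. It is therefore enough to compare the positive numbers $\rho_k$ with $1\le k<N/2$. For $N=3,4$ there is only one such number, and (4.3) holds because its left-hand side is negative.

Let $N\ge5$ and put $\tau_k=\tan(\pi k/N)$, which is positive and increasing for $1\le k<N/2$. The half-angle formulas give $2\beta/\rho_k=\epsilon/\tau_k+(\epsilon+2\beta)\tau_k$. Hence

$$
\frac{2\beta}{\rho_k}-\frac{2\beta}{\rho_1}
=(\tau_k-\tau_1)\Big(\epsilon+2\beta-\frac{\epsilon}{\tau_1\tau_k}\Big).
$$

This is positive for all $2\le k<N/2$ exactly when $\epsilon(1-\tau_1\tau_2)<2\beta\tau_1\tau_2$. Multiplying by the positive number $\cos(\pi/N)\cos(2\pi/N)$ turns this inequality into (4.3).

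The right-hand side of (4.3) is positive, so (4.3) holds for small $\epsilon$. Under (4.3), the eigenvalues of largest modulus are the simple eigenvalues $\pm i\rho_1$, with eigenvectors $u_1$ and $\overline{u_1}$. By definition, $u_1$ has phase $2\pi j/N$ at sensor $N-jr$. ∎

Choosing the eigenvalue in the upper half-plane thus recovers the direction of propagation as well as the ring. The vector denoted $\mathbf w_q$ in [1], where $qr\equiv1\pmod N$, is a scalar multiple of $\overline{u_1}$.

For example, when $N=100$ and $\beta=1$, the threshold in (4.3) is $\epsilon\approx0.00396$. At $\epsilon=10^{-2}$ the two largest of the numbers $\rho_k$ are $\rho_2$ and $\rho_3$. Their ratio is about $1.036$, which is the value reported in [1, Table 5.4].

## 5. Conclusion

The strong law for the lead process of a stable OU process follows from the identity $J=R-YB^{\mathsf T}$. Its skew-symmetric part is the error $A(t)-tQ$. Its symmetric part is a stable linear differential equation for $Y$. Solving that equation gives the pathwise bound (3.4), after which only the maximum of one martingale remains to be estimated.

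For the uniformly driven ring (4.1), the limit $Q$ can be diagonalized directly, and its leading eigenvector recovers the order of the sensors under (4.3). We have not addressed the conjectures in [1] about the eigenvalues and eigenvectors of $Q$ when only some sensors receive noise.
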